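# Which Spiking Neurons Sample Exactly, and How Fast: A Theory for Finite-State Neurons with Bounded Membrane Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Buesing, Bill, Nessler and Maass showed that networks of spiking neurons with an absolute refractory period sample from a prescribed distribution in the limit of infinite time. This leaves open which other neurons can do so, and how long a large network needs. We study both questions for ergodic neuron models with finitely many internal states and a binary output, whose possible transitions are fixed and have probabilities analytic in the membrane potential.

First, a model can replace a unit in every Boltzmann machine without changing the sampled distribution if and only if it is correct for constant input and its future responses, given its present output, carry no trace of that input. All networks of such neurons are exact. For observable models the criterion is equivalent to a balance equation.

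Second, consider $K$ neurons that satisfy this equation, and a Boltzmann distribution whose membrane potentials are bounded independently of $K$. The relaxation time of the network equals that of Gibbs sampling up to constant factors. Its worst-case burn-in time is $O(\alpha^{-1}\log K)$, where $\alpha$ is the entropy decay rate of Gibbs sampling. Neither weak coupling nor a bound on the number of synapses is needed. Both bounds also hold for the continuous time sampler with absolute refractory period. The upper bounds follow from an identity: the transition operator of the spiking network contains a Gibbs sampler as an exact factor.

## Introduction

The sampling hypothesis interprets the variable activity of cortical networks as a sequence of draws from a probability distribution [1,2]. Buesing et al. [3] gave it a basis at the level of spikes. They constructed a non-reversible Markov chain, made of neurons with an absolute refractory period, whose output converges to a prescribed distribution. The construction has been extended to graphical models [4], approximately to integrate-and-fire neurons [5], and to distributions over spike counts [6].

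Two questions remain. The first is which neurons are suitable. For neurons with a relative refractory mechanism, the authors of [3] could prove only *local* correctness: a single neuron samples correctly as long as its input is constant. They noted that this does not make the network correct. The theory of partial balance and insensitivity in queueing networks [7,8] supplies a sufficient condition on the internal states of a neuron. We ask what is *necessary* when only the distribution of the outputs is prescribed.

The second question is speed, a central concern for the sampling hypothesis [9]. Exponential convergence has been proved for broad classes of spiking networks by Doeblin's argument [6,10]. That argument waits for an event in which all $K$ neurons forget their state together, so the resulting time bound is exponential in $K$. Simulations suggest instead that the speed can be nearly independent of network size [10].

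Much more is known about Gibbs sampling, which converges in $O(\log K)$ updates per variable for large classes of distributions [11–14]. Two recent results transfer such bounds to non-reversible dynamics, and they are the closest to our work. Blanca and Rafid [15] treat Gibbs updates in a fixed order on graphs of bounded degree. Marcovici and Taati [16] treat general local dynamics with positive rates when the invariant distribution is a product measure. They split off a step of independent noise, and they expect an extension to Gibbs measures at high temperature. Neither result covers neural sampling, in which a neuron has hidden states, evolves deterministically while refractory, and may receive thousands of synapses.

Here we characterize the finite-state neuron models that are exact (Theorem 1). We then prove, for Boltzmann distributions with bounded potentials, that the network dynamics has a Gibbs sampler as an exact factor (Theorem 2). For neurons that satisfy a balance equation, this determines the relaxation time up to constants that do not depend on the network size (Theorem 3). It also bounds the error of networks that violate the equation (Theorem 4), and it extends to the continuous time model of [3] (Theorem 5).

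We first recall the necessary notions and treat exactness. We then turn to speed, in discrete and in continuous time, and close with an application to inference in large networks. All proofs are given in Methods.

## Author Summary

If the brain reasons by sampling, its networks have to produce correct samples quickly. For a broad class of model neurons, we show that correctness can be decided by an experiment on a single cell. Hold the cell at a fixed input, note whether it is active, and then test it with new inputs. Its activity must have the right probability, and its responses must reveal nothing further about the earlier input. We also show that, under a slightly stronger condition and for bounded total input, a spiking network decorrelates as fast as the standard Gibbs sampling algorithm, up to a factor that does not grow with the network. For many inference problems, the time needed to obtain a sample therefore grows at most logarithmically with the number of neurons.

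## Results

### Recapitulation of neural sampling and Gibbs sampling

Let $p$ be a strictly positive distribution on $\{0,1\}^K$. Neuron $k$ has output $z_k$. Its membrane potential obeys the neural computability condition of [3],

$$u_k=\log\frac{p(z_k=1\mid \mathbf z_{\setminus k})}{p(z_k=0\mid \mathbf z_{\setminus k})}.\tag{1}$$

For a Boltzmann distribution $p(\mathbf z)\propto\exp(\frac12\mathbf z^\top W\mathbf z+\mathbf b^\top\mathbf z)$, with $W$ symmetric and zero on the diagonal, this reads $u_k=b_k+\sum_iW_{ki}z_i$. We call such a distribution *$U$-bounded* if

$$|b_k|+\sum_i|W_{ki}|\le U\qquad\text{for all }k.\tag{2}$$

Up to a factor of 3 in $U$, condition (2) just says that the potentials stay in $[-U,U]$. It allows a few strong synapses per neuron as well as many weak ones. Since $U$ is arbitrary, it includes critical and multimodal distributions.

The neurons of [3] have states $\zeta\in\{0,\dots,\tau\}$ and output $z=1$ exactly when $\zeta>0$. A spike sets $\zeta$ to $\tau$. Without a spike, $\zeta$ moves to $\max(\zeta-1,0)$. There are two versions.

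- With an *absolute refractory period*, the neuron spikes only from $\zeta\le1$, with probability $\sigma(u-\log\tau)$, where $\sigma(u)=1/(1+e^{-u})$. For $\tau=1$ this is a unit of a Boltzmann machine, which we call a *Gibbs unit*.
- With a *relative refractory mechanism*, it spikes with probability $g_\zeta f(u)$, where $g_0=1$ and $g_\tau=0$. The strictly increasing function $f$ is chosen so that $z=1$ has stationary probability $\sigma(u)$ [3, Lemmata 4 and 5].

Our reference is the Gibbs sampler that redraws each $z_k$ from its conditional distribution at rate 1. Its Dirichlet form is

$$\mathcal E(h,h')=\sum_k\mathbb E_p\operatorname{Cov}(h,h'\mid\mathbf z_{\setminus k}).$$

Write $\operatorname{Ent}h=\mathbb E[h\log h]-\mathbb Eh\,\log\mathbb Eh$. The *spectral gap* $\lambda$ and the *entropy decay rate* (modified log-Sobolev constant) $\alpha$ are the largest numbers such that

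$$\lambda\operatorname{Var}_ph\le\mathcal E(h,h),\qquad\alpha\operatorname{Ent}_ph\le\mathcal E(h,\log h)\qquad\text{for all }h>0.\tag{3}$$

The relaxation time of Gibbs sampling is $1/\lambda$. One has $0<\alpha\le2\lambda$ [17], and the choice $h=1+z_1$ shows that $\lambda\le1$.

### Neuron models that sample exactly

A *neuron model* consists of a finite set $X$ of internal states, a surjective output map $z:X\to\{0,1\}$, and stochastic matrices $T_u(x,y)$ for $u\in\mathbb R$. We assume throughout that

- each entry of $T_u$ is either identically zero, or positive and real-analytic in $u$;
- $T_0$ is irreducible and aperiodic.

Both models above qualify, since $f$ is analytic by the implicit function theorem. Distributions are row vectors, so in a product of operators the left factor acts first.

In a network, the operator $T^k$ applies the matrix $T_{u_k}$ of neuron $k$ to the state $x_k$. One time step is $P=T^1T^2\cdots T^K$. The matrix $P$ has the same zero pattern as a tensor product of irreducible aperiodic matrices. The network therefore converges to a unique invariant distribution. We say that it *samples from* $p$ if the outputs then have distribution $p$.

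We call a model *exact* if, for every Boltzmann distribution $p$, the network samples from $p$ when neuron 1 follows this model and all other neurons are Gibbs units. This is a weak demand, since only one unit is replaced.

The criterion for exactness concerns the isolated neuron. We call two distributions on $X$ *indistinguishable*, and write $\mu\equiv\mu'$, if they give the same law of the output sequence $z(0),z(1),\dots$ for every prescribed sequence of inputs. Let $\rho_u$ be the invariant distribution of $T_u$. A model

- is *locally correct* if $\rho_u(z=1)=\sigma(u)$ for all $u$;
- has *no hidden memory* if $\rho_u(\cdot\mid z)\equiv\rho_{u'}(\cdot\mid z)$ for all $u,u'$ and both values of $z$;
- is *observable* if $\mu\equiv\mu'$ implies $\mu=\mu'$.

Given distributions $\nu_0$ and $\nu_1$ on the states with output 0 and 1, respectively, put

$$\pi_u=\sigma(-u)\,\nu_0+\sigma(u)\,\nu_1.\tag{4}$$

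The model is *balanced* if $\nu_0,\nu_1$ can be chosen so that $\pi_uT_u=\pi_u$ for all $u$. This is a partial balance condition in the sense of [7,8]. It does not require reversibility.

**Theorem 1.** *For a neuron model the following are equivalent.*

*(i) The model is exact.*

*(ii) It is locally correct and has no hidden memory.*

*(iii) There are $\nu_0,\nu_1$ such that $\pi_uT_u\equiv\pi_u$ for all $u$.*

*In particular, balanced models are exact, and exact observable models are balanced. Moreover, for every strictly positive $p$, every network of exact neurons with potentials (1) samples from $p$. The neurons may follow different models.*

The main point is that (i) implies (iii). Exactness concerns only equilibrium probabilities at a single time, whereas (iii) concerns all input sequences. We bridge this difference with a Boltzmann machine whose rare excursions expose the neuron to a prescribed sequence of inputs.

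**Corollary 1.** *The neuron with relative refractory mechanism is exact if and only if $g_2=\dots=g_\tau=0$.*

The defect of this neuron is that the input changes the time course of its active period, and this can be repaired. Let the neuron spike from the states $\zeta\ge2$ with arbitrary *input-independent* probabilities $\gamma_\zeta<1$. Put $\nu_1(\zeta)\propto\prod_{j>\zeta}(1-\gamma_j)$, and let it spike from $\zeta\le1$ with probability $\sigma(u+\log\nu_1(1))$. This neuron can recover gradually and fire bursts, and it is balanced. The choice $\gamma_\zeta=0$ gives back the absolute refractory period.

More generally, any irreducible aperiodic chain on $X$, with any number of time constants, becomes a balanced neuron if the input suitably controls its speed (see Methods).

### Speed of neural sampling in discrete time

Fix $U$ and a finite list of neuron models. For each model fix $\nu_0,\nu_1$ with $\nu_0+\nu_1>0$ everywhere. For a balanced model these are the distributions in the balance equation. **Constants $c,C>0$ depend only on these data, and not on $K$, $W$ or $\mathbf b$.**

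For a network of neurons from the list, define

$$\pi(\mathbf x)=p(\mathbf z)\prod_k\nu^k_{z_k}(x_k),\tag{5}$$

where $\nu^k_0,\nu^k_1$ belong to neuron $k$. Let $G$ be the generator of the Gibbs sampler for $\pi$, which redraws each $x_k$ from $\pi_{u_k}$ at rate 1. Our central result is the following identity.

**Theorem 2.** *There are an integer $n$ and a number $\varepsilon>0$, depending only on the list of models and on $U$, such that for every $K$ and every $U$-bounded Boltzmann distribution*

$$P^n=e^{\varepsilon G}R\tag{6}$$

*for some stochastic matrix $R$. The neurons need not be exact.*

Running the spiking network for $n$ steps is thus the same as running a Gibbs sampler for time $\varepsilon$ and then applying some further random operation. For balanced neurons this operation preserves $\pi$, so it cannot undo the progress made by the Gibbs sampler.

To prove (6) we show that $e^{-\varepsilon G}P^n$ has no negative entries, that is, we run the Gibbs sampler *backward* in time. Forward spin dynamics are known to preserve the Gibbs property for a short time [18]. We obtain a backward counterpart by the method of shrinking radii from the abstract Cauchy–Kovalevskaya theorem [19].

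Let $p_t^{\mathbf x}$ be the distribution of $\mathbf z(t)$ when the network starts in state $\mathbf x$. We consider two time scales.

- The *burn-in time* $t_{\rm burn}$ is the earliest time from which on $\|p^{\mathbf x}_t-p\|_{\rm TV}\le1/16$ for all $\mathbf x$.
- The *relaxation time* $t_{\rm rel}$ is the earliest time from which on, in the stationary network, no function of $\mathbf z(0)$ has correlation above $1/2$ with a function of $\mathbf z(t)$.

One time step updates every neuron once, as one unit of Gibbs time does on average.

**Theorem 3.** *For every network of balanced neurons from the list and every $U$-bounded Boltzmann distribution,*

$$\frac c\lambda\le t_{\rm rel}\le\frac C\lambda,\qquad\frac c\lambda\le t_{\rm burn}\le C\min\Big\{\frac{\log 2K}{\alpha},\ \frac K\lambda\Big\}.\tag{7}$$

*Moreover, for all $\mathbf x$ and $t$,*

$$D_{\rm KL}(p_t^{\mathbf x}\|p)\le CKe^{-c\alpha t},\qquad\frac1K\sum_k\big|p^{\mathbf x}_t(z_k=1)-p(z_k=1)\big|\le\frac{C}{\sqrt\alpha}\,e^{-c\alpha t}.\tag{8}$$

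Within this class, the order of growth of the relaxation time is determined by the target distribution alone. The burn-in time is polynomial in $K$ if and only if the relaxation time of Gibbs sampling is.

**Variation for neurons that are only approximately balanced.** Define the *imbalance*

$$\delta=\max\ \log\frac{(\pi_uT_u)(y)}{\pi_u(y)}\ \ge0,$$

where the maximum is over the models in the list, their states $y$, and $|u|\le U$. It is computed from single neurons.

**Theorem 4.** *For every network of neurons from the list, every $U$-bounded Boltzmann distribution, and all $\mathbf x$ and $t$,*

$$\frac1K\,D_{\rm KL}(p^{\mathbf x}_t\|p)\le C\Big(e^{-c\alpha t}+\frac\delta\alpha\Big).\tag{9}$$

For the relative refractory mechanism with uniform $\nu_1$, one has

$$\delta\le-2\sum_{j\ge2}\log\big(1-g_jf(U)\big).\tag{10}$$

For fixed $\tau$ and $U$, the constants in (9) are uniform over all refractory functions with $g_1=1$ and $0\le g_\zeta\le1$. This gives a global guarantee for these locally correct neurons. When spikes within the refractory period are rare, the stationary error per neuron is at most of the order of their probability divided by $\alpha$.

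### Speed of neural sampling in continuous time

We measure time in units of the refractory period. In the continuous time model of [3], neuron $k$ has a state $\zeta_k\in[0,1]$ and output $z_k=1$ exactly when $\zeta_k>0$. A neuron with $\zeta_k=0$ spikes at rate $e^{u_k}$. The spike sets $\zeta_k=1$, and $\zeta_k$ then decreases at unit speed.

Let $\nu_0$ be the point mass at 0 and $\nu_1$ the uniform distribution on $(0,1]$. Then (5) is invariant for every strictly positive $p$ [3, Lemma 8; see also 6]. We define $G$ as before.

**Theorem 5.** *For the continuous time sampler with absolute refractory period and every $U$-bounded Boltzmann distribution, the transition kernel over two refractory periods equals $e^{\varepsilon G}R$ for a Markov kernel $R$. The bounds (7) and (8) hold. The constants $\varepsilon,c,C>0$ depend only on $U$.*

### Application to probabilistic inference in large networks

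Theorems 3 and 5 turn bounds on $\alpha$ into statements about spiking networks. Let $0<d<1$. For $U$-bounded Boltzmann distributions, $\alpha$ is known to be bounded below by a positive function of $d$ and $U$ in each of the following cases.

(a) The largest and smallest eigenvalues of $W$ differ by at most $4(1-d)$ [11].

(b) $W$ is $w$ times the adjacency matrix of a graph with degrees at most $\Delta$, where $\Delta\ge3$ and $(\Delta-1)\tanh(|w|/4)\le1-d$ [12,13].

The factor 4 comes from converting $\{0,1\}$ variables to $\pm1$ spins. Clamping a set of neurons to observed values preserves (2), (a) and (b). We therefore obtain the following consequence.

**Corollary 2.** *Let $p$ be a $U$-bounded Boltzmann distribution that satisfies (a) or (b), and clamp any proper subset of the neurons. A network of balanced neurons from the list, or the continuous time sampler, reaches the posterior distribution after a burn-in time $O(\log 2K)$. The average error of the posterior marginals falls below any fixed tolerance within a time that does not depend on $K$.*

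The threshold in (b) is a computational one. For fixed $\Delta\ge3$ and $w<0$ with $(\Delta-1)\tanh(|w|/4)>1$, the normalizing constant on $\Delta$-regular graphs with $b_k=-w\Delta/2$ has no fully polynomial randomized approximation scheme unless $\mathrm{NP}=\mathrm{RP}$ [20]. In this family, spiking networks sample in logarithmic time at every fixed distance below the point where the problem becomes intractable.

## Discussion

Theorem 1 identifies what separates local from global correctness in neural sampling. A neuron may have rich internal dynamics. Given its present output, however, it must not remember the input at which it was held in any way that affects its later behavior. Adaptation that retains such information makes a neuron inexact, however its activation function is calibrated.

Theorems 3 and 5 show that refractoriness costs at most a constant factor in relaxation time. Corollary 2 gives a rigorous counterpart, for these networks, to the size-independent convergence seen in simulations of cortical microcircuits [10]. The lower bound in (7) shows that the non-reversibility of balanced neurons also gains at most a constant factor. A gain that grows with network size has to come from outside this class, for example from asymmetric connectivity as studied for rate networks in [9].

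The factorization is not specific to neurons. Consider a synchronous automaton on finitely many binary sites, with bounded in-degree and out-degree and with local transition probabilities bounded below. Lemma 6 applies to it with one-step paths and a uniform reference kernel. If the automaton preserves a $U$-bounded Boltzmann distribution, it therefore contracts relative entropy by a factor $e^{-c\alpha}$ per step. This is a finite-volume form of the extension anticipated in [16].

The results have the following limits.

- The constants are poor. In continuous time our $\varepsilon$ is doubly exponentially small in $U$. The theorems determine scaling with $K$ and do not give realistic times in milliseconds.
- Condition (2) with fixed $U$ excludes dense networks with weights of order $K^{-1/2}$.
- Theorem 3 assumes balance. We have not proved it for exact models that are not balanced. Any such model is unobservable.
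- The necessity proof couples the neuron to Gibbs units. It does not rule out a model that samples correctly only among copies of itself.
- As in the theorems of [3], neurons interact through binary outputs and without delays.

## Methods

We first prove the characterization of exact neurons, then the factorization, and finally the bounds on speed.

### Details to neuron models that sample exactly

**Notation.** Let $Z_0$ and $Z_1$ be the diagonal projections onto the states with output 0 and 1. Put $D_u=Z_0+e^uZ_1$ and $\tilde T_u=D_uT_uD_u^{-1}$.

As a function of the initial state, the probability of the outputs $z_0,\dots,z_m$ under the inputs $u_1,\dots,u_m$ is the column vector $Z_{z_0}T_{u_1}Z_{z_1}\cdots T_{u_m}Z_{z_m}\mathbf 1$. Let $V$ be the span of all these vectors. It is the smallest space that contains $\mathbf 1$ and is invariant under $Z_0$, $Z_1$ and all $T_u$.

The relation $\mu\equiv\mu'$ says that $\mu$ and $\mu'$ agree on $V$. We use it for arbitrary row vectors. It is preserved by right multiplication with $Z_z$, $D_u$ and $T_u$.

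*Lemma 1. Conditions (ii) and (iii) of Theorem 1 are equivalent. If all neurons of a network satisfy them, the network samples from $p$. If all neurons are balanced, then $\pi T^k=\pi$ for every $k$.*

*Proof.* Assume (ii) and take $\nu_z=\rho_0(\cdot\mid z)$. Then $\pi_u\equiv\rho_u$, so $\pi_uT_u\equiv\rho_uT_u=\rho_u\equiv\pi_u$.

Conversely, (iii) gives $\pi_u\equiv\pi_uT_u^t$ for all $t$, and hence $\pi_u\equiv\rho_u$. Multiplication by $Z_z$ yields $\rho_u(z=1)=\sigma(u)$ and $\rho_u(\cdot\mid z)\equiv\nu_z$.

For a network, let $\mathcal V$ be the tensor product of the spaces $V$ of its neurons. It contains all functions of $\mathbf z$. The operator $T^k$ is the sum over $\mathbf z_{\setminus k}$ of the tensor products of $T_{u_k}$ with the projections $Z_{z_i}$, $i\ne k$. Hence it preserves $\mathcal V$.

Under $\pi$, the conditional distribution of $x_k$ given $\mathbf x_{\setminus k}$ is $\pi_{u_k}$. So (iii) gives $\pi T^kF=\pi F$ for $F\in\mathcal V$, and balance gives this for all $F$. It follows that $\pi P^tF=\pi F$ for all $F\in\mathcal V$ and all $t$. Let $t\to\infty$. ∎

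*Lemma 2. An exact model satisfies (iii).*

*Proof.* Fix $m\ge1$, inputs $u_1,\dots,u_m$, and numbers $s_{i,z}\in(0,1)$ for $1\le i\le m$ and $z\in\{0,1\}$. Put $u_0=0$ and $S_i=s_{i,0}Z_0+s_{i,1}Z_1$.

*The probing network.* Couple the neuron, which has output $z$, to Gibbs units $e_1,\dots,e_{2m}$. They are updated after the neuron and in this order. Use the Boltzmann distribution

$$p(z,\mathbf e)\propto\exp\Big(\sum_{j=1}^{2m}e_j(b_j+w_jz)-\Lambda\sum_{j=2}^{2m}e_j(1-e_{j-1})\Big),$$

whose parameters are determined by

$$\sigma(b_{2i}+w_{2i}z)=s_{i,z},\qquad b_{2i-1}=-\Lambda/2,\qquad w_{2i-1}=u_i-u_{i-1}-w_{2i}.$$

The potential of the neuron is $u(\mathbf e)=\sum_jw_je_j$, which does not depend on $\Lambda$.

Write a distribution of the network as $v_{\mathbf e}(x)\,p(z(x),\mathbf e)$, with row vectors $v_{\mathbf e}$. In these coordinates the updates act as follows.

- The neuron replaces $v_{\mathbf e}$ by $v_{\mathbf e}\tilde T_{u(\mathbf e)}$.
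- Let $\mathbf e,\mathbf e'$ differ only in $e_j=0$ and $e'_j=1$. Unit $j$ replaces both $v_{\mathbf e}$ and $v_{\mathbf e'}$ by $v_{\mathbf e}(I-S)+v_{\mathbf e'}S$. Here $S$ is diagonal with entries $\sigma\big(b_j+w_jz(x)-\Lambda(1-e_{j-1})+\Lambda e_{j+1}\big)$, with the conventions $e_0=1$ and $e_{2m+1}=0$.

For the invariant distribution, exactness says that $v_{\mathbf e}Z_z\mathbf 1=1$ for all $\mathbf e$ and $z$. All entries of $v_{\mathbf e}$ therefore lie in $[0,1]$, and they converge along a sequence $\Lambda\to\infty$. The update rules converge too, so the limit is a fixed point of the limiting time step.

*The limiting equations.* Let $v^{(r)}$ be the vector that belongs to the configuration with $r$ ones followed by zeros. In the limit, unit $j$ leaves $v^{(r)}$ unchanged unless $r\in\{j-1,j\}$. An odd unit $j$ replaces $v^{(j)}$ by $v^{(j-1)}$ and leaves $v^{(j-1)}$ unchanged. Unit $2i$ replaces both of its vectors by $v^{(2i-1)}(I-S_i)+v^{(2i)}S_i$.

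Thus $v^{(2i)}$ does not change after the update of unit $2i$, and $v^{(0)}$ does not change after the update of the neuron. The fixed point values $y_i$ of $v^{(2i)}$ satisfy

$$y_0=y_0T_0,\qquad y_i=y_{i-1}(I-S_i)+y_i\tilde T_{u_i}S_i\quad(1\le i\le m).$$

Hence $y_0=2\rho_0=:\nu$, whatever the parameters of the probe. The vectors $\nu_z=\nu Z_z$ are probability distributions. Since $y_m\mathbf 1=2$, we obtain for all sufficiently small $s_{i,z}>0$

$$\nu\prod_{i=1}^m\Big[(I-S_i)(I-\tilde T_{u_i}S_i)^{-1}\Big]\mathbf 1=2,$$

with the factors ordered from left to right.

*Comparison of coefficients.* The left side is a rational function of the $s_{i,z}$ that is regular at 0. It is constant on an open set, so it is constant. The $i$-th factor is $I+(\tilde T_{u_i}-I)S_i$ up to terms of second order. The coefficient of $s_{1,z_1}\cdots s_{m,z_m}$ therefore gives

$$\nu(\tilde T_{u_1}-I)\ Z_{z_1}(\tilde T_{u_2}-I)Z_{z_2}\cdots(\tilde T_{u_m}-I)Z_{z_m}\mathbf 1=0.$$

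Consider the span of the column vectors that follow $\nu(\tilde T_{u_1}-I)$ in these identities, over all $m$, $u_2,\dots,u_m$ and $z_1,\dots,z_m$. It contains $\mathbf 1$ and is invariant under each $Z_z$ and each $\tilde T_u$. It is then also invariant under $T_u=D_u^{-1}\tilde T_uD_u$, so it contains $V$.

We conclude that $\nu\tilde T_u\equiv\nu$ for all $u$. Multiplication by $D_u/(1+e^u)$ gives (iii). ∎

*Proof of Theorem 1.* Gibbs units are balanced, so Lemma 1 shows that (iii) implies (i). The remaining statements follow from Lemmata 1 and 2 and the definitions. ∎

*Proof of Corollary 1.* The model is locally correct and has only one state with output 0. Its stationarity equations give

$$\rho_u(\zeta\mid z=1)\propto\prod_{j>\zeta}\big(1-g_jf(u)\big).\tag{11}$$

If $g_2=\dots=g_\tau=0$, this does not depend on $u$, and (ii) holds. Otherwise

$$\frac1{\rho_u(1\mid z=1)}=\sum_{\zeta=1}^\tau\prod_{j=2}^\zeta\big(1-g_jf(u)\big)^{-1}$$

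is strictly increasing in $u$. Start from $\rho_u(\cdot\mid z=1)$ and apply the test input 0 for one step. The output becomes 0 with probability $\rho_u(1\mid z=1)(1-g_1f(0))$. This depends on $u$, so the model has hidden memory. ∎

**Balanced examples.** For the repaired neuron, the balance equation at a state $1\le\zeta<\tau$ reads $\nu_1(\zeta)=(1-\gamma_{\zeta+1})\nu_1(\zeta+1)$. At $\zeta=0$ it reads $(1+e^u\nu_1(1))\,\sigma(-u-\log\nu_1(1))=1$. Both hold, and the equation at $\tau$ follows from conservation of mass.

For the general construction, let $Q$ be an irreducible aperiodic stochastic matrix on $X$ with invariant distribution $\rho$. Put $\nu_z=\rho(\cdot\mid z)$, define $u^*$ by $\sigma(u^*)=\rho(z=1)$, and set

$$T_u=I+\big(\sigma(u-u^*)Z_0+\sigma(u^*-u)Z_1\big)(Q-I).$$

The product of $\pi_u$ with the diagonal factor is a multiple of $\nu_0+e^{u^*}\nu_1$, hence of $\rho$. So $\pi_uT_u=\pi_u$.

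### Details to the factorization

**Notation.** In this subsection the coordinate spaces are arbitrary standard Borel spaces, and all functions are bounded and measurable. For a function $F$ on a product of $K$ such spaces and $A\subseteq\{1,\dots,K\}$, define the size of its mixed difference by

$$[F]_A=\sup_{\mathbf x,\mathbf x'}\Big|\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}F(\mathbf x'_{A'},\mathbf x_{\setminus A'})\Big|.$$

In particular $[F]_\emptyset=\sup|F|$. For $0<a\le1$ put

$$\|F\|_a=\sum_Aa^{|A|}[F]_A,\qquad|F|_{a,k}=\sum_{A\ni k}a^{|A|-1}[F]_A,\qquad|F|_a=\max_k|F|_{a,k}.$$

These seminorms are nondecreasing in $a$. The state obtained from $\mathbf x$ by setting coordinate $j$ to $y$ is written $\mathbf x^{j\to y}$, and $\nabla_{j,y}F(\mathbf x)=F(\mathbf x^{j\to y})-F(\mathbf x)$.

*Lemma 3. For all functions $F$ and $H$,*

$$|He^F|_{a,k}\le e^{\|F\|_a}\big(|H|_{a,k}+\|H\|_a|F|_{a,k}\big),\tag{12}$$

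$$\|\nabla_{j,y}F\|_a\le2|F|_a,\qquad\sum_j\sup_y|\nabla_{j,y}F|_{a,k}\le|F|_{a,k}+2\,\partial_a|F|_{a,k}.\tag{13}$$

*Proof.* The product rule for differences gives $[FH]_A\le\sum_{A'\subseteq A}[F]_{A'}[H]_{A\setminus A'}$. Summing over $A$, we get

$$\|FH\|_a\le\|F\|_a\|H\|_a,\qquad|FH|_{a,k}\le|F|_{a,k}\|H\|_a+\|F\|_a|H|_{a,k}.$$

Applied to the exponential series, these inequalities prove (12).

Next, $[\nabla_{j,y}F]_A\le[F]_{A\cup\{j\}}$. For $j\notin A$ this is immediate. For $j\in A$ it holds because $F(\mathbf x^{j\to y})$ does not depend on $x_j$. Summing over $A$ gives $\|\nabla_{j,y}F\|_a\le(1+a)|F|_{a,j}$.

For the last inequality, fix a set $A'\ni k$ of size $r$. Among the pairs $(j,A)$ with $k\in A$ and $A\cup\{j\}=A'$, there are $r$ with $A=A'$ and $r-1$ with $A=A'\setminus\{j\}$. So $[F]_{A'}$ receives the total weight

$$ra^{r-1}+(r-1)a^{r-2}=a^{r-1}+(1+a)\,\partial_aa^{r-1}.\qquad∎$$

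The next lemma controls functions of a membrane potential without reference to the number of synapses.

*Lemma 4. Assume (2). Let*

$$F(\mathbf x)=\phi\Big(x_j,\ b_j+\sum_{i\ne j}W_{ji}\,\chi_i(x_i,x_j)\Big),\qquad0\le\chi_i\le1,$$

*where $|\partial_u^r\phi(x_j,u)|\le B\,r!\,L^r$ for all $r\ge0$ and $|u|\le U$. If $a\le1/(1+2LU)$, then*

$$\|F\|_a\le6B,\qquad|F|_{a,j}\le4B,\qquad|F|_{a,k}\le12BL|W_{jk}|\quad(k\ne j).$$

*In particular, given one such function $F_j$ for each $j$, we have $\sum_j|F_j|_{a,k}\le B(4+12LU)$.*

*Proof.* Let $j\notin A$ and $|A|=r$. The mixed difference over $A$ is an $r$-fold difference of $\phi(x_j,\cdot)$ inside $[-U,U]$, with steps of size at most $|W_{ji}|$. Hence

$$[F]_A\le B\,r!\,L^r\prod_{i\in A}|W_{ji}|,\qquad[F]_{A\cup\{j\}}\le2[F]_A.$$

The sum of the products over all such $A$ is at most $U^r/r!$. The sum over those that contain $k$ is at most $|W_{jk}|U^{r-1}/(r-1)!$. The three bounds now follow from $aLU\le\frac12$, $1+2a\le3$, $\sum_{r\ge0}2^{-r}=2$ and $\sum_{r\ge1}r2^{1-r}=4$. The last statement uses the symmetry of $W$. ∎

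We now show that the backward Gibbs flow keeps a class of functions positive for a time that does not depend on $K$.

*Lemma 5. Assume (2). Let $F(\mathbf x)=e^{\Psi(\mathbf x)}\prod_k\ell_k(x_k)$, where the positive functions $\ell_k$ satisfy $\ell_k(x)\ge\eta\,\ell_k(x')$ for all $x,x'$ and some $\eta>0$. Suppose that $|\Psi|_a\le M$ for some $0<a\le1/(1+2U)$. Then $e^{-\varepsilon G}F>0$ for*

$$\varepsilon=\frac{a\,\eta\,e^{-2M-2}}{48(1+U)(M+2)}.\tag{14}$$

*Proof.* Put $\nu^j=\nu^j_0+\nu^j_1$. The generator is the bounded operator

$$GF(\mathbf x)=\sum_j\int\nu^j(dy)\,\sigma(\pm u_j)\,F(\mathbf x^{j\to y})-KF(\mathbf x),$$

with the plus sign if $z(y)=1$ and the minus sign otherwise.

Rescale $\ell_j$ so that $\ell_j\nu^j$ is a probability measure. Then $1/\ell_j\le2/\eta$. Define $q_{j,y}(\mathbf x)=\sigma(\pm u_j)/\ell_j(x_j)$. The function $\sigma$ is analytic and bounded by 1 on the strip $|\operatorname{Im}u|\le1$, so $|\sigma^{(r)}|\le r!$ on the real line. Lemma 4 applies with $B=2/\eta$ and $L=1$. With $\kappa=24(1+U)/\eta$ it gives

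$$\|q_{j,y}\|_a\le\kappa,\qquad\sum_j\sup_y|q_{j,y}|_{a,k}\le\kappa.$$

The function $F_s=e^{-sG}F$ is defined for all $s$ and is smooth in $s$ in the supremum norm. As long as $\inf F_s>0$, we can write $F_s=e^{\Psi_s}\prod_k\ell_k$, and then

$$\partial_s\Psi_s=K-\sum_j\int\ell_j(y)\,\nu^j(dy)\ q_{j,y}\,e^{\nabla_{j,y}\Psi_s}.\tag{15}$$

The constant $K$ does not contribute to the seminorms $|\cdot|_{a',k}$. By Lemma 3, for every $0<a'\le a$,

$$|\partial_s\Psi_s|_{a',k}\le\kappa\,e^{2|\Psi_s|_{a'}}\Big(1+|\Psi_s|_{a',k}+2\,\partial_{a'}|\Psi_s|_{a',k}\Big).\tag{16}$$

We absorb the last term by letting the radius shrink. Put

$$\beta=2\kappa e^{2M+2},\qquad a(s)=a-\beta s,\qquad N_k(s)=|\Psi_s|_{a(s),k}.$$

Then $\varepsilon=a/(\beta(M+2))$, so $a(s)\ge a/2$ on $[0,\varepsilon]$. Let $s^*$ be the supremum of all $s\le\varepsilon$ such that, throughout $[0,s]$, the function $F_s$ has positive infimum and $\max_kN_k\le M+1$. By continuity $s^*>0$.

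On $[0,s^*)$ each $[\Psi_s]_A$ is locally Lipschitz, with derivative at most $[\partial_s\Psi_s]_A$ almost everywhere. Hence (16) gives, almost everywhere and with $a'=a(s)$,

$$N_k'(s)\le|\partial_s\Psi_s|_{a',k}-\beta\,\partial_{a'}|\Psi_s|_{a',k}\le\frac\beta2(M+2).$$

So $N_k\le M+a/2\le M+\frac12$ on $[0,s^*)$. Also, (15) gives $\sup|\partial_s\Psi_s|\le K(1+\beta)$, so $\inf F_s\ge e^{-K(1+\beta)s}\inf F$ on this interval. By continuity both estimates hold at $s^*$. If $s^*<\varepsilon$, the two defining conditions would persist beyond $s^*$. Thus $s^*=\varepsilon$ and $F_\varepsilon>0$. ∎

The transition probabilities of a network need not have the form required in Lemma 5, because summing over the paths of strongly coupled neurons can create long-range interactions. We avoid this sum by writing them as *mixtures* of such functions.

*Lemma 6. Assume (2). For each neuron $k$, let $Q_k(x,d\omega)$ be a Markov kernel from initial states to paths starting at $x$. Suppose that the law $\bar Q_k(x,\cdot)$ of the endpoint satisfies $\bar Q_k(x,\cdot)\ge\eta\,\bar Q_k(x',\cdot)$ for all $x,x'$ and some $\eta>0$. Let $\hat P$ be a Markov kernel such that $\hat P(\mathbf x,\cdot)$ is the law of the endpoints under*

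$$e^{\Phi(\omega_1,\dots,\omega_K)}\prod_kQ_k(x_k,d\omega_k).$$

*Suppose that $|\Phi|_a\le M$ on the product of the path spaces, for some $0<a\le1/(1+2U)$. Then $R=e^{-\varepsilon G}\hat P$ is a Markov kernel, with $\varepsilon$ given by (14).*

*Proof.* Let $H(\mathbf y)=\prod_kH_k(y_k)$, where each $H_k$ has positive infimum. Put $\ell_k=\bar Q_kH_k$. Then $\ell_k(x)\ge\eta\,\ell_k(x')$.

Weight $Q_k(x,\cdot)$ by the value of $H_k$ at the endpoint and divide by $\ell_k(x)$. This gives a Markov kernel. It can be realized as the law of $\omega_k(x,\xi_k)$, with $\omega_k$ jointly measurable and $\xi_k$ uniform on $[0,1]$ [21, Lemma 3.22]. Thus $\xi_k$ selects in advance one path for each possible initial state. With independent $\xi_1,\dots,\xi_K$,

$$\hat PH(\mathbf x)=\mathbb E_\xi\Big[e^{\Psi_\xi(\mathbf x)}\prod_k\ell_k(x_k)\Big],\qquad\Psi_\xi(\mathbf x)=\Phi\big(\omega_1(x_1,\xi_1),\dots,\omega_K(x_K,\xi_K)\big).$$

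Every mixed difference of $\Psi_\xi$ is a mixed difference of $\Phi$ over the same set of neurons. Hence $|\Psi_\xi|_a\le M$ for every $\xi$. Since $e^{-\varepsilon G}$ is a bounded signed kernel, Fubini's theorem and Lemma 5 give $RH\ge0$.

Let each $H_k$ decrease to an indicator function. The finite signed measure $R(\mathbf x,\cdot)$ is then nonnegative on measurable rectangles and on their finite disjoint unions. By the monotone class theorem it is nonnegative. Finally $R\mathbf 1=\mathbf 1$, because $G\mathbf 1=0$. ∎

*Proof of Theorem 2.* Choose $n$ such that $T_0^n$ is strictly positive for every model in the list, and let $\eta$ be the smallest entry of these matrices. Let $Q_k$ be the law of $n$ steps of neuron $k$ at potential 0, on the set of paths that use only possible transitions. The condition on $\bar Q_k$ in Lemma 6 holds.

For each possible transition put $\phi_{xy}(u)=\log\big(T_u(x,y)/T_0(x,y)\big)$. These finitely many functions are real-analytic. So there are $B$ and $L\ge1$ with $|\phi^{(r)}_{xy}|\le B\,r!\,L^r$ on $[-U,U]$ for all $r\ge0$.

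The law of the network path has density $e^\Phi$ with respect to $\prod_kQ_k$, where

$$\Phi=\sum_{t=1}^n\sum_j\phi_{x_j(t-1)\,x_j(t)}\Big(b_j+\sum_{i<j}W_{ji}z_i(t)+\sum_{i>j}W_{ji}z_i(t-1)\Big).$$

Apply Lemma 4 on the path spaces with $a=1/(1+2LU)$. It gives $|\Phi|_a\le nB(4+12LU)$. Lemma 6 with $\hat P=P^n$ completes the proof. ∎

### Details to the speed of neural sampling in discrete time

The next two lemmata also apply to the distribution $\pi$ of the continuous time model.

*Lemma 7. On functions of mean zero in $L^2(\pi)$, the operator $e^{sG}$ has norm at most $e^{-\lambda s/2}$. For every distribution $\mu$,*

$$D_{\rm KL}(\mu e^{sG}\|\pi)\le e^{-\alpha s/3}D_{\rm KL}(\mu\|\pi).$$

*Proof.* The generator $G$ is self-adjoint in $L^2(\pi)$, with Dirichlet form $\hat{\mathcal E}(F,H)=\sum_k\mathbb E_\pi\operatorname{Cov}(F,H\mid\mathbf x_{\setminus k})$. By the usual differentiation along the semigroup [17], it suffices to prove (3) for $\pi$ and $\hat{\mathcal E}$, with the constants $\lambda/2$ and $\alpha/3$.

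Let $F>0$ and $h=\mathbb E_\pi[F\mid\mathbf z]$. Then $\operatorname{Ent}_\pi F=\operatorname{Ent}_ph+\mathbb E\operatorname{Ent}(F\mid\mathbf z)$. Given $\mathbf z$, the $x_k$ are independent. Tensorization of entropy, the chain rule and Jensen's inequality give in turn

$$\mathbb E\operatorname{Ent}(F\mid\mathbf z)\le\sum_k\mathbb E\operatorname{Ent}(F\mid\mathbf x_{\setminus k},z_k)\le\sum_k\mathbb E\operatorname{Ent}(F\mid\mathbf x_{\setminus k})\le\hat{\mathcal E}(F,\log F).$$

The function $\psi(s,t)=(s-t)(\log s-\log t)$ is nonnegative and jointly convex. Write the covariance with two independent copies of $x_k$, and keep only the pairs with different outputs. This gives

$$\operatorname{Cov}(F,\log F\mid\mathbf x_{\setminus k})\ge\sigma(u_k)\sigma(-u_k)\iint\psi\big(F(\mathbf x^{k\to y}),F(\mathbf x^{k\to y'})\big)\,\nu^k_1(dy)\,\nu_0^k(dy').$$

Average over $\mathbf x_{\setminus k}$ given $\mathbf z_{\setminus k}$. By Jensen's inequality, the average of the right side is at least $\operatorname{Cov}(h,\log h\mid\mathbf z_{\setminus k})$. Hence $\mathcal E(h,\log h)\le\hat{\mathcal E}(F,\log F)$, and

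$$\operatorname{Ent}_\pi F\le(1+1/\alpha)\,\hat{\mathcal E}(F,\log F)\le(3/\alpha)\,\hat{\mathcal E}(F,\log F).$$

The same argument with variances and $\psi(s,t)=(s-t)^2$ gives the constant $1+1/\lambda\le2/\lambda$. ∎

The following estimate is a standard transport argument [22,23].

*Lemma 8. Every distribution $q$ on $\{0,1\}^K$ satisfies*

$$\sum_k|q(z_k=1)-p(z_k=1)|\le\sqrt{2K\,D_{\rm KL}(q\|p)/\alpha}.$$

*Proof.* Choose the signs in $h=\sum_k\pm z_k$ so that the left side equals $\mathbb E_qh-\mathbb E_ph$. Let $r_s$ be the density, with respect to $p$, of the Gibbs sampler started from $q$. Then $\mathbb E_qh-\mathbb E_ph=\int_0^\infty\mathcal E(h,r_s)\,ds$. Put $J(s)=\operatorname{Ent}_pr_s$, so that $-J'=\mathcal E(r_s,\log r_s)\ge\alpha J$.

The form $\mathcal E$ is a sum over the edges $\{\mathbf z,\mathbf z'\}$ of the cube, with weights at most $\min(p(\mathbf z),p(\mathbf z'))$. Along each edge $h$ changes by $\pm1$. The Cauchy–Schwarz inequality and the bound $(s-t)^2\le\psi(s,t)(s+t)/2$ give $\mathcal E(h,r_s)^2\le-J'K/2$. Finally, while $J>0$,

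$$\sqrt{-J'}\le\frac{-J'}{\sqrt{\alpha J}}=-\frac2{\sqrt\alpha}\big(\sqrt J\big)'.$$

Integrate over $s$. ∎

*Proof of Theorem 4.* By the definition of $\delta$ we have $\pi T^k\le e^\delta\pi$, and hence $\pi P^r\le e^{r\delta K}\pi$. For every distribution $\mu$ this gives

$$D_{\rm KL}(\mu P^r\|\pi)\le D_{\rm KL}(\mu P^r\|\pi P^r)+r\delta K.$$

By the data processing inequality, the first term on the right is at most $D_{\rm KL}(\mu\|\pi)$. For $r=n$ we instead apply this inequality to the matrix $R$ of (6). Since $\pi e^{\varepsilon G}=\pi$, Lemma 7 yields

$$D_{\rm KL}(\mu P^n\|\pi)\le e^{-\varepsilon\alpha/3}D_{\rm KL}(\mu\|\pi)+n\delta K.\tag{17}$$

All conditional probabilities of single outputs are at least $\sigma(-U)$. So $p(\mathbf z)\ge\sigma(-U)^K$ and $\pi(\mathbf x)\ge e^{-CK}$, and the initial divergence is at most $CK$. Iterate (17) $\lfloor t/n\rfloor$ times, use the first estimate for the remaining steps, and project to the outputs. Since $\alpha\le2$, this gives (9). ∎

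**The relative refractory mechanism.** Let $\gamma=-\sum_{j\ge2}\log(1-g_jf(U))$. For $|u|\le U$, the products in (11) lie in $[e^{-\gamma},1]$. With uniform $\nu_1$, local correctness gives $e^{-\gamma}\le\rho_u/\pi_u\le e^\gamma$. Hence $\pi_uT_u\le e^\gamma\rho_u\le e^{2\gamma}\pi_u$, which is (10).

The constants in (9) depend only on $U,n,\eta,B,L$ and the smallest entry of $\nu_0+\nu_1$. On the compact family with $g_1=1$ and $0\le g_\zeta\le1$, the function $f$ takes values in $(0,1)$ and is jointly analytic in $(u,g)$. So $B$ and $L$ can be chosen uniformly. We may take $n=2\tau$, for which $\eta\ge f(0)(1-f(0))^{2\tau}$, because every state can be reached by decaying to 0 and spiking at most once.

The lower bound in (7) is a fluctuation–response argument of Cramér–Rao type (compare [24]). For a function $h$ of the outputs, write $\nabla_kh=h(\mathbf z^{k\to1})-h(\mathbf z^{k\to0})$.

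*Lemma 9. Consider a stationary network of balanced neurons with a $U$-bounded Boltzmann distribution. If $h$ has mean 0 and variance 1, then*

$$\mathbb E\big[h(\mathbf z(0))\,h(\mathbf z(t))\big]\ge1-\sqrt{Ct\,\mathcal E(h,h)}.$$

*Proof.* The distribution $p_\theta\propto p\,e^{\theta h}$ has potentials $u_k+\theta\nabla_kh$. Run the network with these potentials, starting from the corresponding distribution (5). By Lemma 1 it is stationary. So $\mathbb E_\theta h(\mathbf z(t))=\mathbb E_{p_\theta}h$, and the derivative of this at $\theta=0$ is $\operatorname{Var}_ph=1$.

The derivative at $\theta=0$ of the log-probability of a path is $h(\mathbf z(0))+Y_t$. Here $Y_t$ is the sum, over all $Kt$ single updates $x_k\to y$, of

$$\nabla_kh\cdot\partial_u\log T_u(x_k,y)\big|_{u=u_k}.$$

Therefore

$$1=\mathbb E\big[h(\mathbf z(t))\big(h(\mathbf z(0))+Y_t\big)\big]\le\mathbb E\big[h(\mathbf z(0))h(\mathbf z(t))\big]+\sqrt{\mathbb EY_t^2}.$$

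The terms of $Y_t$ are martingale differences, because the rows of $T_u$ sum to 1. The outputs have distribution $p$ before each single update. Hence

$$\mathbb EY_t^2\le(BL)^2\,t\sum_k\mathbb E_p(\nabla_kh)^2\le\frac{(BL)^2\,t}{\sigma(U)\sigma(-U)}\,\mathcal E(h,h).\qquad∎$$

*Proof of Theorem 3.* The first bound in (8) is Theorem 4 with $\delta=0$, and the second follows from Lemma 8. Pinsker's inequality then gives $t_{\rm burn}\le C\log(2K)/\alpha$.

From $\pi P=\pi$ and (6) we get $\pi R=\pi$. So $R$ and $P$ are contractions on the functions of mean zero in $L^2(\pi)$. By Lemma 7, $P^t$ has norm at most $e^{-\varepsilon\lambda\lfloor t/n\rfloor/2}$ on this space. This proves $t_{\rm rel}\le C/\lambda$. It also proves $t_{\rm burn}\le CK/\lambda$, because every initial density is at most $e^{CK}$.

For the lower bounds, choose $h$ in Lemma 9 with $\mathcal E(h,h)=\lambda$. The correlation exceeds $1/2$ as long as $Ct\lambda<1/4$. So $t_{\rm rel}\ge c/\lambda$.

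It remains to show that $t_{\rm rel}\le t_{\rm burn}$. Suppose that $\|p^{\mathbf x}_t-p\|_{\rm TV}\le1/16$ for all $\mathbf x$. In the stationary network, consider the operator

$$h\mapsto\mathbb E[h(\mathbf z(t))\mid\mathbf z(0)=\cdot\,]-\mathbb E_ph.$$

It has norm at most $1/8$ on $L^\infty(p)$ and at most 2 on $L^1(p)$. By interpolation its norm on $L^2(p)$ is at most $1/2$. ∎

### Details to the speed of neural sampling in continuous time

*Proof of Theorem 5.* Let $Q_k(x,\cdot)$ be the law on $[0,2]$ of an isolated neuron with potential 0. It can be driven by a Poisson clock of rate 1, whose points cause a spike whenever the neuron is at rest.

If the clock has no point in $[0,2]$, then $\zeta(2)=0$. If its first point is at $t\in(1,2]$, then $\zeta(2)=t-1$, whatever the initial state. Conversely, $\zeta(2)>0$ requires a clock point at time $1+\zeta(2)$. Therefore

$$e^{-2}(\nu_0+\nu_1)\le\bar Q_k(x,\cdot)\le\nu_0+\nu_1,\tag{18}$$

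and we can take $\eta=e^{-2}$.

By the likelihood formula for point processes [25], the law of the network path has density $e^\Phi$ with respect to $\prod_kQ_k$, where

$$\Phi=\sum_j\Big(\sum_{\text{spikes }t\text{ of }j}u_j(t-)-\int_0^2\big(1-z_j(t)\big)\big(e^{u_j(t)}-1\big)\,dt\Big).$$

Each neuron spikes at most twice in $(0,2]$. Each of its two possible spike terms, and the integrand at each fixed time, has the form of Lemma 4 with $B=e^U$ and $L=1$. For a spike term, $\chi_i$ is the output of neuron $i$ just before that spike. Hence $|\Phi|_a\le4e^U(4+12U)$ for $a=1/(1+2U)$. Lemma 6 gives the factorization of the kernel $\hat P$ over $[0,2]$.

Since $\sup|\Phi|\le CK$ and $p(\mathbf z)\ge\sigma(-U)^K$, the upper bound in (18) gives $\hat P(\mathbf x,\cdot)\le e^{CK}\pi$. From time 2 on, the proofs of (8) and of the upper bounds in (7) therefore apply with $\hat P$ in place of $P^n$. For $t<2$, (8) follows from $p(\mathbf z)\ge\sigma(-U)^K$ and Lemma 8.

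The proof of Lemma 9 also carries over, because (5) is invariant for every $p_\theta$. Differentiation under the expectation is justified because the number of spikes in $[0,t]$ is bounded. If $\mathcal N_k$ counts the spikes of neuron $k$, the martingale is now

$$Y_t=\sum_k\int_0^t\nabla_kh(\mathbf z(s-))\,\big(d\mathcal N_k(s)-(1-z_k(s))\,e^{u_k(s)}\,ds\big).$$

Its second moment is

$$\mathbb EY_t^2=t\sum_k\mathbb E_p\big[\sigma(u_k)(\nabla_kh)^2\big]\le\frac{t\,\mathcal E(h,h)}{\sigma(-U)}.$$

The lower bounds in (7) follow as before. ∎
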